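# Sparse conditional quantiles and the size of the screened model

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Quantile screening lets the active predictors change with the quantile level. We ask how many predictors can affect the conditional distribution, and how many can survive screening, if at most $s$ are active at each level. For a model specified on a product space, the conditional distribution function at any fixed point is a decision tree of depth at most $s$. With $M$-valued predictors it therefore involves at most $(M^s-1)/(M-1)$ of them, and this number is attained.

For a continuous response and independent predictors, at most $s^{3/4}\delta^{-1/4}$ predictors have a conditional quantile utility of at least $\delta$, with or without independent censoring. For the distribution function utility the bound is $s^{2/3}\delta^{-1/3}$. These bounds are free of the dimension and extend to weakly dependent predictors. When $s\ge2$ and $s\delta$ is small, they improve the usual order $\delta^{-1}$ and are sharp up to constants, and no marginal rule that retains the active set with high probability can improve the first order in the worst case. For independent continuous predictors and fixed $s$, we also find exactly how the worst case depends on the quantile level as $\delta\to0$.

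*Some key words*: Censored data; Decision tree; Feature screening; Heterogeneity; Model size; Quantile regression; Sparsity.

## 1. INTRODUCTION

Feature screening reduces a large set of predictors $Z=(Z_1,\ldots,Z_p)^{\mathrm T}$ by ranking their marginal associations with a response $Y$ (Fan & Lv, 2008). For heterogeneous data, He et al. (2013), Shao & Zhang (2014) and Wu & Yin (2015) developed procedures aimed at one conditional quantile. Write $F(y\mid z)$ for the conditional distribution function and $Q_\tau(z)=\inf\{y:F(y\mid z)\ge\tau\}$ for the conditional quantile. There are two natural families of active sets,

$$
\mathcal A_\tau=\{k:Q_\tau(z)\text{ depends on }z_k\},\qquad
\mathcal B_y=\{k:F(y\mid z)\text{ depends on }z_k\}.
$$

They have the same union, the full active set $\mathcal A$.

The procedure of Wu & Yin (2015) involves both families. Its target is $\mathcal A_\tau$, but it uses the indicator that $Y$ falls below its unconditional $\tau$th quantile $q$, and so responds to $\mathcal B_q$. Their Proposition 1 separates active from inactive predictors by assuming, in effect, that $\mathcal B_q\subseteq\mathcal A_\tau$. Suppose instead that we know only that every $\mathcal A_\tau$ is small. How large can $\mathcal B_q$ be, and how many predictors can pass the screen?

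Sparsity at each level, with supports that may change between levels, is the assumption of Belloni & Chernozhukov (2011). It is weaker than sparsity of the union of the supports (Zheng et al., 2015), and places no bound on $|\mathcal A|$.

Existing bounds on the screened model do not exploit this assumption. For a threshold $\delta$ on the squared scale, they are of order $\delta^{-1}$ times a largest eigenvalue, sometimes with factors for a spline basis (Fan & Song, 2010; Fan et al., 2011; He et al., 2013). The bound in Theorem 2 of Wu & Yin (2015) is $2\delta^{-1}E(\|V\|_{\mathrm E}^2)$ for a certain $p$-vector $V$. For continuous predictors that expectation is at least $p\min(\tau,1-\tau)^2/2$, so the bound grows with the dimension. Later work on false discovery control (Liu et al., 2022; Cheng et al., 2026) concerns a different question from how many predictors carry a marginal signal.

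We show that the monotonicity of $Q_\tau$ in $\tau$ has two consequences. First, it forces a tree structure on $F(y\mid\cdot)$, which gives the exact maximum of $|\mathcal B_y|$ for discrete predictors. Second, under weak dependence among the predictors, it lowers the exponent of $\delta^{-1}$ in the model size from $1$ to $1/4$ for quantile screening, and to $1/3$ for distribution function screening. Neither exponent can be reduced. All proofs are in the Supplementary Material below.

## 2. SCREENING UTILITIES

### 2·1. *Complete response*

Let $Z$ take values in a product $\mathcal Z_1\times\cdots\times\mathcal Z_p$ of Borel subsets of the line, and let $F(\cdot\mid z)$ be specified at every point of this product. A function depends on $z_k$ if changing that coordinate alone can change its value. Throughout, the marginal distribution function $F$ of $Y$ is continuous, $\tau\in(0,1)$ is fixed and $q=F^{-1}(\tau)$.

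The three utilities of Wu & Yin (2015) can all be expressed through

$$
h_k(y,t)=-\operatorname{cov}\{I(Y\le y),I(Z_k<t)\}=-\operatorname{cov}\{F(y\mid Z),I(Z_k<t)\}.
$$

Their conditional quantile utility is $\|d_k\|=E\{d_k(Z_k)^2\}$, where $d_k(t)=h_k(q,t)$.

### 2·2. *Censored response*

Let the censoring time $C$ be independent of $(Y,Z)$, and put $X=\min(Y,C)$. The redistribution weight $\omega$ equals $\{\tau-F(C)\}/\{1-F(C)\}$ if $Y>C$ and $F(C)\le\tau$, and equals one otherwise. The censored utility is $\|r_k\|=E\{r_k(Z_k)^2\}$, where

$$
r_k(t)=E[\{\tau-\omega I(X<q)\}I(Z_k<t)].
$$

PROPOSITION 1. *With $C'=\min(C,q)$,*

$$
r_k(t)=E\left\{\frac{1-\tau}{1-F(C')}\,h_k(C',t)\right\}.
$$

Thus $r_k$ mixes the complete-data functions at level $\tau$ and at lower levels, with total weight at most one.

### 2·3. *Distribution function screening*

The utility aimed at $\mathcal A$ is $\|h_k\|=E\{h_k(Y,Z_k)^2\}$. For continuous margins it is the dependence measure of Hoeffding (1948). We study the counts

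$$
N_d(\delta)=|\{k:\|d_k\|\ge\delta\}|,\quad
N_r(\delta)=|\{k:\|r_k\|\ge\delta\}|,\quad
N_h(\delta)=|\{k:\|h_k\|\ge\delta\}|.
$$

## 3. THEORETICAL PROPERTIES

We use two conditions, writing $Z_H=(Z_j:j\in H)$.

*Condition* 1. For every $u\in(0,1)$, $|\mathcal A_u|\le s$.

*Condition* 2. There are constants $\lambda>0$, $b\ge1$ and $\rho\ge0$ with the following properties.

(i) For every index set $H$ and all real $w_k$ and $t_k$, almost surely
$$
\operatorname{var}\Big\{\sum_k w_kI(Z_k<t_k)\,\Big|\,Z_H\Big\}\le\frac\lambda4\sum_k w_k^2 .
$$

(ii) There are index sets $\mathcal N_1,\ldots,\mathcal N_p$, with no index in more than $b$ of them, such that $|\operatorname{cov}\{G,I(Z_k<t)\}|\le\rho$ for all $k$ and $t$ and every $[0,1]$-valued function $G$ of $(Z_j:j\notin\mathcal N_k)$.

Independent predictors satisfy Condition 2 with $\lambda=b=1$ and $\rho=0$. Part (i) is a conditional eigenvalue bound, akin to the spectral independence of Anari et al. (2020). Part (ii) limits the number of proxies for each predictor. Neither condition involves moments or smoothness.

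The first result describes how the active sets at different levels fit together.

THEOREM 1. (i) *If $Q_u(z)>Q_v(z')$ for some $u<v$ and some $z,z'$, then one predictor belongs to the active set at every level in $[u,v]$.*

(ii) *Under Condition 1, for each $y$ the value $F(y\mid z)$ can be found by inspecting at most $s$ coordinates of $z$, each chosen in the light of the values already seen.*

(iii) *Under Condition 1, if each $\mathcal Z_k$ has at most $M\ge2$ points, then*
$$
|\mathcal B_y|\le\frac{M^s-1}{M-1}.
$$
*For every $M$, $s$ and $\tau$, equality holds for some $y$ in a model with independent predictors in which every member of $\mathcal B_y$ has $\|d_k\|>0$.*

Part (i) needs no sparsity. If one subject's lower quartile exceeds another's upper quartile, some predictor is active at every level from 0·25 to 0·75. By part (iii), if each quantile depends on at most five three-valued genotypes, an exceedance probability can depend on 121 genotypes, but no more.

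The product structure matters here. On the set of binary vectors with $z_1\ge\cdots\ge z_p$, each level set of $\sum_k z_k$ is determined by one coordinate, a different one at each level. The next theorem does not rely on the product structure.

THEOREM 2. *Assume Conditions 1 and 2, and let $\eta=\delta^{1/2}-\rho>0$. Then*

$$
\max\{N_d(\delta),N_r(\delta)\}\le\lambda^{1/4}(bs)^{3/4}\eta^{-1/2},\qquad
N_h(\delta)\le\tfrac34\lambda^{1/3}(bs)^{2/3}\eta^{-2/3}.
$$

*In particular, for independent predictors,*

$$
\max\{N_d(\delta),N_r(\delta)\}\le s^{3/4}\delta^{-1/4},\qquad
N_h(\delta)\le\tfrac34s^{2/3}\delta^{-1/3}.
$$

These bounds carry over to samples of size $n$. Wu & Yin (2015) retain the predictors whose estimated utility is at least $cn^{-\alpha}$, where $0\le\alpha<1/2$. Their Conditions 2–4 require smooth positive densities for $Y$ and $C$ near $q$, and follow-up beyond $q$. Under those conditions, their Theorems 1, 3 and 5 show that the largest estimation error exceeds a fixed multiple of $n^{-\alpha}$ with probability $O\{p\exp(-c_1n^{1-2\alpha})\}$, for some $c_1>0$.

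When that error is at most $cn^{-\alpha}/2$, the retained set obeys Theorem 2 with $\delta=cn^{-\alpha}/2$. Hence, for independent predictors and $\log p=o(n^{1-2\alpha})$, the two quantile screens retain $O(s^{3/4}n^{\alpha/4})$ predictors with probability tending to one. The distribution function screen retains $O(s^{2/3}n^{\alpha/3})$. Eigenvalue bounds give $O(n^\alpha)$.

For the converse, call a rule marginal if it applies one statistic to each bivariate sample $\{(Y_i,Z_{ik}):i=1,\ldots,n\}$ and retains either the predictors above a fixed threshold or a fixed number of the highest ranked. Ties in the ranking are broken at random.

THEOREM 3. *Let $p\ge1/\delta$ and $\gamma=\tau^2(1-\tau)^2/3456$. Each of the following holds in some model satisfying Condition 1, with independent uniform predictors, a uniform response, and conditional densities between $1/4$ and $7/4$ on $(0,1)$.*

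(i) *If $s\ge2$ and $s\delta\le\gamma$, there are*
$$
N\ge\tfrac19\gamma^{1/4}s^{3/4}\delta^{-1/4}
$$
*predictors with $\|d_k\|\ge\delta$, and every member of $\mathcal A_\tau$ has $\|d_k\|\ge\delta$. Moreover, at every sample size, the set $\hat{\mathcal S}$ retained by any marginal rule satisfies*
$$
E|\hat{\mathcal S}|\ge N\operatorname{pr}(\mathcal A_\tau\subseteq\hat{\mathcal S}).
$$

(ii) *If $s\ge1$ and $s\delta\le1/1152$, then $N_h(\delta)\ge s^{2/3}\delta^{-1/3}/42$.*

In this range, under its own minimum signal condition, conditional quantile screening therefore has the smallest worst-case order of model size among marginal rules with the sure screening property. The $N$ predictors in part (i) also satisfy $\|r_k\|\ge\delta\operatorname{pr}(C\ge q)^2$, so the censored bound has the right order too.

The leading term of the worst case can be described more precisely. Let $N^*_{s,\tau}(\delta)$ be the maximum of $N_d(\delta)$ over all $p$ and all models with independent uniform predictors that satisfy Condition 1.

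THEOREM 4. *For each $s\ge2$ there is a constant $c_s$ such that, for every $\tau\in(0,1)$,*

$$
\lim_{\delta\to0}\delta^{1/4}N^*_{s,\tau}(\delta)=c_sL(\tau),\qquad
L(\tau)^2=\inf_{\beta>0}\{\min(\tau,1-\tau)+\beta\}\log(1+1/\beta).
$$

*Furthermore, $c_2=48^{-1/4}$ and $s^{3/4}/8\le c_s\le s^{3/4}$.*

The median is the worst level, with $L(1/2)=1$; for comparison, $L(1/4)\approx0{\cdot}90$ and $L(1/10)\approx0{\cdot}68$. We have not determined $c_s$ for $s\ge3$.

## 4. EXAMPLES

*Example* 1. The exponent $1/4$ already occurs in linear quantile regression. Let $U$ and $Z_0$ be uniform on $(0,1)$ and $Z_1,\ldots,Z_m$ uniform on $(-1,1)$, all independent. Put

$$
Y=Z_0+W,\qquad W=U+\sum_{k=1}^m\beta_k(U)Z_k,\qquad
\beta_k(u)=\frac12\left(\frac1{2m}-\left|u-\frac{2k-1}{2m}\right|\right)_+ .
$$

Then $Q_u(z)=u+z_0+\sum_k\beta_k(u)z_k$, which involves at most two predictors. Since $0\le W\le1$,

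$$
\operatorname{pr}(Y\le1\mid Z_1,\ldots,Z_m)=1-E(W\mid Z_1,\ldots,Z_m)=\frac12-\frac1{8m^2}\sum_{k=1}^mZ_k .
$$

At the median, each of $Z_1,\ldots,Z_m$ thus has utility $1/(1920m^4)$, although at most one of them is active there.

*Example* 2. The simulations of Wu & Yin (2015) use Gaussian predictors with correlations $0{\cdot}8^{|i-k|}$. The eigenvalues of the covariance matrix lie in $[1/9,9]$, as do those of the remaining predictors given any $Z_H$. Every conditional correlation matrix therefore has largest eigenvalue at most 81. Taking entrywise powers does not increase this eigenvalue, so a Hermite expansion gives Condition 2(i) with $\lambda=81$; see Guo & Zhang (2022) for this argument.

Take $\mathcal N_k=\{i:|i-k|<j\}$. By the Markov property, the multiple correlation of $Z_k$ with the predictors outside $\mathcal N_k$ is at most $2^{1/2}\times0{\cdot}8^j$. For Gaussian variables this also bounds the correlation of any transformations (Gebelein, 1941). Condition 2(ii) thus holds with $b=2j-1$ and $\rho=0{\cdot}8^j$. Choosing the smallest $j$ with $\rho\le\delta^{1/2}/2$ gives, under Condition 1 and uniformly in $p$ as $\delta\to0$,

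$$
N_d(\delta)=O[\{s\log(1/\delta)\}^{3/4}\delta^{-1/4}],\qquad
N_h(\delta)=O[\{s\log(1/\delta)\}^{2/3}\delta^{-1/3}].
$$

*Example* 3. Condition 2(ii) cannot be omitted. Let $Z$ be Gaussian with standard margins, with $Z_2,\ldots,Z_p$ independent and each having correlation $\{4(p-1)\}^{-1/2}$ with $Z_1$. The argument of Example 2 gives Condition 2(i) with $\lambda=3$. If $Y$ is $Z_1$ plus independent standard normal noise, then $s=1$, yet all $p$ utilities are at least of order $1/p$.

## SUPPLEMENTARY MATERIAL

### S1. *Proof of Proposition 1*

Condition on $C=c$. If $c\ge q$, then $\omega I(X<q)=I(Y<q)$. If $c<q$, then $X<q$ and $F(c)<\tau$. Checking the cases $Y\le c$ and $Y>c$ gives

$$
\tau-\omega I(X<q)=\frac{1-\tau}{1-F(c)}\{F(c)-I(Y\le c)\}.
$$

Multiply by $I(Z_k<t)$ and take expectations, using $F(q)=\tau$ and $\operatorname{pr}(Y=q)=0$. □

### S2. *Two lemmas and the proof of Theorem 1*

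Let $\mathcal F_s$ be the class of measurable $[0,1]$-valued functions $f$ of finitely many coordinates such that every indicator $I(f\ge u)$ depends on at most $s$ of them. A pointwise limit of functions that each depend on at most $s$ coordinates has the same property, because one set of coordinates recurs infinitely often. It is therefore enough to check $u\in(0,1)$. For the same reason, $f\in\mathcal F_s$ implies $1-f\in\mathcal F_s$.

LEMMA 1. *Under Condition 1, $F(y\mid\cdot)\in\mathcal F_s$ for every $y$. Conversely, let $f\in\mathcal F_s$ and $E\{f(Z)\}=\tau$. Then some continuous response satisfies Condition 1 and has $F(0\mid\cdot)=f$ and $d_k(t)=-\operatorname{cov}\{f(Z),I(Z_k<t)\}$.*

*Proof.* The first claim follows from

$$
F(y\mid z)\ge u\iff Q_u(z)\le y\qquad(0<u<1).\tag{1}
$$

For the second, take $Y=U-I\{U\le f(Z)\}$, with $U$ uniform on $(0,1)$ and independent of $Z$. Then $Q_u(z)=u-I\{f(z)\ge u\}$ and $F(0\mid z)=f(z)$. Since $F$ is continuous and $F(0)=\tau$, we have $I(Y<q)=I(Y\le0)$ almost surely. □

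LEMMA 2. *Let $f$ be a nonconstant real function on a product of $p$ sets. There is a coordinate, called a root, on which every nonconstant indicator $I(f\ge u)$ depends.*

For two levels this is an elementary instance of interpolation in the sense of Craig (1957). The lemma supplies one coordinate for all levels at once.

*Proof.* Suppose not. For each $k$, choose $u_k$ such that $I(f\ge u_k)$ is nonconstant and does not depend on coordinate $k$. Relabel so that $u_1\le\cdots\le u_p$. There are points $z$ and $z'$ with $f(z)<u_1$ and $f(z')\ge u_p$.

Let $z^{(k)}$ agree with $z'$ in the first $k$ coordinates and with $z$ in the others. If $f(z^{(k-1)})<u_k$, then $f(z^{(k)})<u_k$, because only coordinate $k$ has changed. As the $u_k$ are nondecreasing, induction gives $f(z')<u_p$, a contradiction. □

*Proof of Theorem 1.* For (i), take $y=Q_v(z')$. By (1), $F(y\mid z)<u$ and $F(y\mid z')\ge v$. The level indicators of $F(y\mid\cdot)$ are thus nonconstant at all levels in $[u,v]$. They all depend on a root, which by (1) is active at each of these levels.

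For (ii), we prove the claim for every $f\in\mathcal F_s$ by induction on $s$. A constant function needs no inspection, and this covers $s=0$. Otherwise inspect a root. Once its value is fixed, every level indicator depends on at most $s-1$ coordinates, so the induction hypothesis applies.

The resulting tree has at most $1+M+\cdots+M^{s-1}$ internal nodes, which proves the bound in (iii). To attain it, attach a separate predictor to each string of length less than $s$ over $\{0,\ldots,M-1\}$. Let the predictors be independent and uniform on this set. Define $x_j$ recursively as the value of the predictor attached to $(x_1,\ldots,x_{j-1})$, and put

$$
f_0=\sum_{j=1}^sx_jM^{-j},\qquad f=\tau+\tau(1-\tau)\{f_0-E(f_0)\}.
$$

A nonempty level set of $f$ says that $(x_1,\ldots,x_s)$ is lexicographically at least some fixed string. This is decided by the $s$ predictors attached to the proper prefixes of that string, so $f\in\mathcal F_s$.

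If $Z_k$ is attached to a string of length $j-1$, that string is reached with probability $M^{1-j}$, independently of $Z_k$. The later digits are uniform whatever the value of $Z_k$. Hence $E(f_0\mid Z_k)$ is affine with slope $M^{1-2j}>0$. The model from Lemma 1 has $d_k(1)\ne0$, and so $\|d_k\|>0$ and $k\in\mathcal B_0$. □

### S3. *Proof of Theorem 2*

Put $\kappa_k(y)=\sup_t|h_k(y,t)|$. For $a>0$, let $H$ be the union of the sets $\mathcal A_{ja}$ over the integers $j$ with $0<ja<1$. Then $|H|\le s/a$. By (1), the value of $Z_H$ confines $F(y\mid Z)$ to an interval of length at most $a$. The set $K=\{k:\mathcal N_k\cap H=\emptyset\}$ omits at most $bs/a$ indices.

Fix thresholds $t_k$, and write $g_k=I(Z_k<t_k)$. For any $[0,1]$-valued function $G$ of $Z$,

$$
\operatorname{cov}(G,g_k)=\operatorname{cov}\{E(G\mid Z_H),g_k\}+E\{\operatorname{cov}(G,g_k\mid Z_H)\}.
$$

For $k\in K$, the first term has absolute value at most $\rho$. For any unit vector $w$, Condition 2(i) and the conditional Cauchy–Schwarz inequality give

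$$
\sum_kw_kE\{\operatorname{cov}(G,g_k\mid Z_H)\}\le\tfrac12\lambda^{1/2}E\{\operatorname{sd}(G\mid Z_H)\},
$$

where sd denotes standard deviation. Consequently,

$$
\Big[\sum_{k\in K}\{|\operatorname{cov}(G,g_k)|-\rho\}_+^2\Big]^{1/2}\le\tfrac12\lambda^{1/2}E\{\operatorname{sd}(G\mid Z_H)\}.\tag{2}
$$

First take $G=F(y\mid Z)$, whose conditional standard deviation is at most $a/2$. Taking suprema over the thresholds yields

$$
\sum_{k\in K}\{\kappa_k(y)-\rho\}_+^2\le\lambda a^2/16.\tag{3}
$$

Next take $G_u=I\{F(y\mid Z)\ge u\}$. This is a function of $Z_{\mathcal A_u}$, so by Condition 2(ii) at most $bs$ terms in (2) are nonzero. Hence

$$
\sum_{k\in K}\{|\operatorname{cov}(G_u,g_k)|-\rho\}_+\le\tfrac12(\lambda bs)^{1/2}E\{\operatorname{sd}(G_u\mid Z_H)\}.
$$

Given $Z_H$, the standard deviation on the right is at most $1/2$, and it vanishes for $u$ outside an interval of length $a$. Integrate over $u$, using $F(y\mid Z)=\int_0^1G_u\,du$ and the convexity of $x\mapsto(|x|-\rho)_+$. This gives

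$$
\sum_{k\in K}\{\kappa_k(y)-\rho\}_+\le a(\lambda bs)^{1/2}/4.\tag{4}
$$

The factor $s^{1/2}$ parallels the bound of O'Donnell & Servedio (2007) on the linear coefficients of a decision tree. The additional factor $a$ produces the exponent $1/4$.

Now $\|d_k\|^{1/2}\le\kappa_k(q)$, and Proposition 1 gives $\|r_k\|^{1/2}\le E\{\kappa_k(C')\}$. By (4), averaged over $C'$ in the censored case,

$$
\max\{N_d(\delta),N_r(\delta)\}\le\frac{bs}a+\frac{a(\lambda bs)^{1/2}}{4\eta}.
$$

Choosing $a=2\eta^{1/2}(bs/\lambda)^{1/4}$ proves the first bound.

Finally, Minkowski's inequality gives $\|h_k\|^{1/2}\le\rho+(E[\{\kappa_k(Y)-\rho\}_+^2])^{1/2}$. Averaging (3) over $Y$ therefore yields

$$
N_h(\delta)\le\frac{bs}a+\frac{\lambda a^2}{16\eta^2}.
$$

Choosing $a=2(bs\eta^2/\lambda)^{1/3}$ completes the proof. □

### S4. *Proof of Theorem 3*

Let the predictors be independent and uniform on $(0,1]$, and put $\sigma_k=2I(Z_k\ge1/2)-1$. Take $m$ disjoint blocks of an odd size $l$, and let $\xi_j$ be the sign of the sum of the $\sigma_k$ in block $j$. For $k$ in that block, $E(\xi_j\mid Z_k)=\mu\sigma_k$, where

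$$
\mu=2^{1-l}\binom{l-1}{(l-1)/2}\ge(2l)^{-1/2}.
$$

Thus $\operatorname{cov}\{\xi_j,I(Z_k<t)\}=-\mu\min(t,1-t)$. We shall also use $\int_0^1\min(t,1-t)^2\,dt=1/12$.

*Part* (i). Let $l$ be the largest odd integer not exceeding $s-1$, and $m$ the largest odd integer not exceeding $\{\gamma/(s\delta)\}^{1/4}$. Then $l\ge s/3$ and $m\ge\{\gamma/(s\delta)\}^{1/4}/3$, so $N=ml$ satisfies the stated bound. Also $N+1\le1/\delta\le p$, so the blocks can be chosen to exclude $Z_1$. Set

$$
J=\lceil mZ_1\rceil,\qquad w=\frac{\tau(1-\tau)}{3m},\qquad G_j(y)=y+\frac{2j-m-1}{2m}\,y(1-y),
$$

and define

$$
F(y\mid Z)=G_J(y)+\tfrac14\xi_J(w-|y-\tau|)_+\qquad(0\le y\le1).
$$

The conditional density lies in $[1/4,7/4]$, and $Y$ is uniform.

Block $j$ affects $Q_u$ only if $G_j(\tau-w)<u<G_j(\tau+w)$. These intervals are disjoint, because $G_j'\le3/2$ and $G_{j+1}(\tau)-G_j(\tau)=3w$. Condition 1 therefore holds. The set $\mathcal A_\tau$ contains the middle block and at most one other predictor, namely $Z_1$ when $m\ge3$.

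For $k$ in any block,

$$
h_k(y,t)=\frac\mu{4m}(w-|y-\tau|)_+\min(t,1-t),\qquad
\|d_k\|=\frac{\mu^2w^2}{192m^2}\ge\frac\gamma{lm^4}\ge\delta.
$$

Since $h_k\ge0$, Proposition 1 also gives $\|r_k\|\ge\delta\operatorname{pr}(C\ge q)^2$.

If $m\ge3$, then $d_1(t)/\{\tau(1-\tau)\}$ is the linear interpolant of $t(1-t)/2$ at the points $j/m$. It is concave, vanishes at 0 and 1, and is at least $1/9$ at $t=1/2$. Hence $\|d_1\|\ge\tau^2(1-\tau)^2/243\ge\delta$.

It remains to treat marginal rules. We have

$$
\operatorname{pr}(Y\le y\mid Z_2,\ldots,Z_p)=y+\frac{(w-|y-\tau|)_+}{4m}\sum_{j=1}^m\xi_j .
$$

The law of $(Y,Z_2,\ldots,Z_p)$ is thus unchanged by permuting the blocks or the predictors within a block. A threshold rule retains each of the $N$ block predictors with the same probability, which is at least $\operatorname{pr}(\mathcal A_\tau\subseteq\hat{\mathcal S})$. If a rule retains the $\nu$ highest ranked predictors, any retained block predictor must be among the $\nu$ highest of these $N$. By symmetry this has probability at most $\nu/N$. The required inequality follows in both cases.

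*Part* (ii). Let $l$ be the largest odd integer not exceeding $s$. Put $m=\lfloor(1152s\delta)^{-1/3}\rfloor$ and $w=1/(2m)$, so that $ml\le1/\delta\le p$. Define

$$
F(y\mid Z)=y+\frac12\sum_{j=1}^m\xi_j\{w-|y-(2j-1)w|\}_+\qquad(0\le y\le1).
$$

The conditional density lies in $[1/2,3/2]$, the response is uniform, and $Q_u$ depends only on block $\lceil mu\rceil$. For $k$ in block $j$,

$$
h_k(y,t)=\tfrac12\mu\{w-|y-(2j-1)w|\}_+\min(t,1-t).
$$

The density of $(Y,Z_k)$ is one plus a function that is odd about $t=1/2$, while $h_k^2$ is even about that point. Hence

$$
\|h_k\|=\int_0^1\!\!\int_0^1h_k(y,t)^2\,dy\,dt=\frac{\mu^2}{576m^3}\ge\delta.
$$

Finally, $ml\ge s(1152s\delta)^{-1/3}/4\ge s^{2/3}\delta^{-1/3}/42$. □

### S5. *Proof of Theorem 4*

All coordinates in this proof are independent and uniform on $(0,1]$. For $f\in\mathcal F_s$, put

$$
e_k(f)=\int_0^1\operatorname{cov}\{f(Z),I(Z_k<t)\}^2\,dt.
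$$

By Lemma 1, $N^*_{s,\tau}(\delta)$ is the maximum of $|\{k:e_k(f)\ge\delta\}|$ over $f\in\mathcal F_s$ with mean $\tau$. Let $N_s^*(\delta)$ be the maximum without the constraint on the mean. Both are nonincreasing in $\delta$, and Theorem 2 gives $N_s^*(\delta)\le s^{3/4}\delta^{-1/4}$. Replacing $f$ by $1-f$ if necessary, we assume $\tau\le1/2$.

The proof combines superadditivity with a variational problem. The same variational problem arises for increasing paths under an area constraint (Basu et al., 2018).

*Step 1: stacking.* Let $f\in\mathcal F_s$ be nonconstant. Let $(a_j)$ and $(\pi_j)$ be positive probability vectors of length $m$, and put $u_j=a_1+\cdots+a_j$ and $u_0=0$. From one uniform coordinate, generate an index $J$ with probabilities $\pi_j$ and an independent uniform variable $T$. Let $f_1,\ldots,f_m$ be copies of $f$ that all use $T$ as the root and otherwise use disjoint sets of coordinates. Define

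$$
f^*=u_{J-1}+a_Jf_J.
$$

For $u_{j-1}<u\le u_j$,

$$
\{f^*\ge u\}=\{J>j\}\cup\{J=j,\ f_j\ge(u-u_{j-1})/a_j\}.
$$

By Lemma 2, this involves the shared coordinate and at most $s-1$ others, so $f^*\in\mathcal F_s$. The $j$th copy of a nonroot coordinate $k$ has utility $(a_j\pi_j)^2e_k(f)$.

Taking $a_j=\pi_j=1/m$ gives $N_s^*(\delta/m^4)\ge m\{N_s^*(\delta)-1\}$. By monotonicity, for every $\delta>0$,

$$
\liminf_{\epsilon\to0}\epsilon^{1/4}N_s^*(\epsilon)\ge\delta^{1/4}\{N_s^*(\delta)-1\}.
$$

Hence $c_s=\lim_{\delta\to0}\delta^{1/4}N_s^*(\delta)$ exists, and $c_s\le s^{3/4}$.

*Step 2: the lower bound at level $\tau$.* For $\beta>0$, put $\Lambda=\log(1+1/\beta)$ and $\epsilon_m=e^{\Lambda/m}-1$. Consider the grid

$$
u_j=\beta(e^{j\Lambda/m}-1),\qquad a_j=u_j-u_{j-1}=(u_{j-1}+\beta)\epsilon_m.\tag{5}
$$

Stack with $\pi_j=a_{m+1-j}$. Then $a_j\pi_j$ does not depend on $j$, and as $m\to\infty$,

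$$
m^2a_j\pi_j\to\beta(\beta+1)\Lambda^2,\qquad
E(f^*)=\sum_j\pi_ju_{j-1}+o(1)\to\beta(\beta+1)\Lambda-\beta.
$$

The last limit is continuous in $\beta$. It tends to $0$ as $\beta\to0$ and to $1/2$ as $\beta\to\infty$. If $\tau<1/2$, choose $\beta$ to make it equal $\tau$; then $m^2a_j\pi_j\to(\tau+\beta)\Lambda\ge L(\tau)^2$. If $\tau=1/2$, use equal weights, for which $E(f^*)\to1/2$ and $m^2a_j\pi_j=1=L(1/2)^2$.

In either case, an increasing affine map of $[0,1]$ into itself, with slope tending to one, corrects the mean to exactly $\tau$. Starting from a maximizer for $N_s^*(\delta)$, we obtain $N^*_{s,\tau}(\delta_m)\ge m\{N_s^*(\delta)-1\}$ for a sequence with $m^4\delta_m\to\delta L(\tau)^4$. By monotonicity,

$$
\liminf_{\epsilon\to0}\epsilon^{1/4}N^*_{s,\tau}(\epsilon)\ge L(\tau)\delta^{1/4}\{N_s^*(\delta)-1\}.
$$

Letting $\delta\to0$ gives the lower bound $c_sL(\tau)$.

*Step 3: the upper bound at level $\tau$.* Fix $\beta$ and $m$ in (5), and let $f\in\mathcal F_s$ have mean $\tau$. Define $J$ by $f\in[u_{J-1},u_J)$, with the last interval closed. Then $J$ is a function of $Z_H$ for some $H$ with $|H|\le ms$. Put $\pi_j=\operatorname{pr}(J=j)$ and $S=\sum_j(a_j\pi_j)^{1/2}$. By the Cauchy–Schwarz inequality and (5),

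$$
S^2\le m\sum_ja_j\pi_j\le m\epsilon_m(\tau+\beta).\tag{6}
$$

Let $w_j=(a_j\pi_j)^{1/2}/S$. Let $\Phi:[0,1]\to[0,1]$ be continuous, with $\Phi(0)=0$ and slope $w_j/a_j$ on the $j$th grid interval. Reweight the law of $Z_H$ by $w_j/\pi_j$ on each event $\{J=j\}$ of positive probability, and generate the reweighted vector from a single uniform coordinate.

In these new coordinates $\Phi(f)$ belongs to $\mathcal F_s$. Indeed, its level sets are level sets of $f$, and merging coordinates cannot increase the number on which a set depends. For $k\notin H$, independence gives

$$
\operatorname{cov}\{f,I(Z_k<t)\}=\sum_jE[I(J=j)\operatorname{cov}\{f,I(Z_k<t)\mid Z_H\}].
$$

The transformation multiplies each nonzero term by $w_j^2/(a_j\pi_j)=S^{-2}$, so it multiplies $e_k$ by $S^{-4}$. Together with (6), this yields

$$
N^*_{s,\tau}(\delta)\le ms+N_s^*\big[\delta/\{m\epsilon_m(\tau+\beta)\}^2\big].
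$$

Multiply by $\delta^{1/4}$ and let $\delta\to0$. Then let $m\to\infty$ and minimize over $\beta$. The upper limit is at most $c_sL(\tau)$.

*Step 4: the constants.* Use the blocks of §S4, with $l$ the largest odd integer not exceeding $s-1$, and let $J=\lceil mZ_1\rceil$. The function $\{J-1+I(\xi_J=1)\}/m$ belongs to $\mathcal F_s$ and has $ml$ coordinates with utility $\mu^2/(48m^4)$. Thus

$$
c_s\ge l(\mu^2/48)^{1/4}\ge(s/3)^{3/4}96^{-1/4}\ge s^{3/4}/8.
$$

For $s=2$ we have $l=\mu=1$, so $c_2\ge48^{-1/4}$.

For the reverse inequality, first let $g$ be a $[0,1]$-valued function of one coordinate, with mean $\bar g$. The function $t\mapsto\int_0^t(g-\bar g)$ vanishes at 0 and 1 and has slopes in $[-\bar g,1-\bar g]$. On an excursion from zero of length $x$, its absolute value lies below a triangle of base $x$ and height $x\bar g(1-\bar g)\le x/4$. That excursion contributes at most $x^3/48$ to the integral of its square. The utility of $g$ is therefore at most $1/48$.

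Now let $f\in\mathcal F_2$ be nonconstant, with root $Z_1$. For $k\ne1$, let $T_k$ be the set of levels at which $I(f\ge u)$ depends on coordinate $k$. Let $a_k$ be the supremum of the lengths of intervals in $T_k$. By Lemma 2 the sets $T_k$ are disjoint, so $\sum_{k\ne1}a_k\le1$.

For each value of $Z_1$, the remaining function depends on at most one coordinate, by the proof of Theorem 1(ii). If that coordinate is $k$, every level strictly between its infimum and supremum lies in $T_k$, so its oscillation is at most $a_k$. Let $\pi_k$ be the probability that $\operatorname{cov}\{f,I(Z_k<t)\mid Z_1\}$ is not identically zero in $t$. These events are disjoint, so $\sum_{k\ne1}\pi_k\le1$.

Minkowski's inequality gives $e_k(f)^{1/2}\le48^{-1/2}a_k\pi_k$. Hence

$$
\sum_{k\ne1}e_k(f)^{1/4}\le48^{-1/4}\sum_{k\ne1}(a_k\pi_k)^{1/2}\le48^{-1/4}.
$$

Thus $N_2^*(\delta)\le1+(48\delta)^{-1/4}$, and $c_2=48^{-1/4}$. □
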